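# THE COST OF EACH ORDER OF ACCURACY IN DISTRIBUTED LOW-RANK REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed regression methods often pay for each refinement with two matrices per worker, an estimate sent out and a gradient sent back. We ask whether other messages can do the same work with fewer scalars. We allow any number of rounds on a star network, with real messages computed from local sufficient statistics by semialgebraic or, more generally, o-minimal rules. Each of $m$ workers has $n$ Gaussian observations with a common predictor covariance. The master must match the pooled rank-$r$ fit of $q$ responses on $p$ predictors to within $O_P(n^{-(k+1)/2})$, where $k\ge2$ and only $n$ grows. When $kr$ and $q$ are small relative to $p$, we obtain leading constants. With known covariance and $m\ge3$, the optimal total is $\{(2k-1)(m-2)+2\}rp$ scalars. With unknown covariance, a low-rank gradient exchange uses $(2k-1)(m-1)rp$ scalars, and this is optimal for $m=2$ and as $m\to\infty$. Two workers who know the covariance need at most $krp$. For all $q\le p$, the optimum with unknown covariance has order $m\min(krp,p^2)$.

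## 1 INTRODUCTION

A worker with 1,500 predictors and two responses can upload its Gram and cross-product matrices in 1,128,750 scalars, or take part in a gradient round for 6,000. Anonymous (2026) builds a low-rank regression method on this contrast. Proposition 1 there compares the cost $1+2Tpq$ of $T$ rounds with the cost $p(p+1)/2+pq$ of an upload, and finds a break-even point of order $p/q$. The accompanying lower bounds concern recovery of a Gram matrix from gradient queries. They leave open whether different messages could approach the pooled fit more cheaply.

Progress toward the pooled fit is commonly measured in powers of the local sample size $n$. For identically distributed workers in fixed dimension, averaging local estimates leaves a discrepancy of order $n^{-1}$ (Zhang et al., 2013). Each gradient round preconditioned by a local Hessian gains another factor $n^{-1/2}$ (Shamir et al., 2014; Jordan et al., 2019). Chen et al. (2022) give a multi-round method for reduced-rank regression.

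Existing lower bounds address other costs. Arjevani & Shamir (2015) bound rounds under a span assumption, and treat unrestricted messages for one round. Dereziński et al. (2026) count matrix–vector queries. Bit lower bounds (Vempala et al., 2020; Ghadiri et al., 2024) charge for precision, which a scalar count does not.

Real-valued messages were studied by Abelson (1980), whose bound is the rank of a mixed Hessian. For an entry of the inverse of a sum of two $p\times p$ matrices, it gives order $p$. Luo & Tsitsiklis (1993) obtain order $p^2$ for a restricted class of protocols. These results, and the algebraic bounds of Grigoriev (2008) and Blanc et al. (2026), concern exact evaluation or decision. We know of no published bound that determines how the scalar cost grows with the order of accuracy, the rank, and the number of workers.

We obtain such bounds by following the differentials of the messages through the protocol. After $S$ scalars, the pooled Gram matrix can still be rescaled infinitesimally on all but $\sqrt{2S}$ predictor directions, without changing the transcript or the fit. This follows from the rank bound of Barvinok (1995) and Pataki (1998). The hidden rescaling limits the progress that any one scalar can make.

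First, for $m\ge3$ and $k\ge2$, we show that order $k$ requires $(2k-1)(m-2)+2$ messages of about $rp$ scalars when $kr+q=o(p)$. A schedule with a rotating pivot worker attains this count when the covariance is known. With many workers, both the outgoing and the returning matrix of a gradient round are therefore needed.

Second, in the same range, we show that two workers with equal sample sizes and a common unknown covariance need $2k-1$ such messages. With known covariance, $k$ suffice. The factor approaching two is thus a cost of adapting to the covariance, even though each worker can estimate it locally.

Third, for $q\le p$, we show that the better of low-rank gradient exchange and uploading is optimal up to a constant when the covariance is unknown. The break-even point moves from order $p/q$ to order $p/r$, and no protocol in our class moves it further.

Section 2 specifies the model and Section 3 the protocols. Section 4 states the lower bounds, and Section 5 discusses their scope. Appendix S1 contains the proofs.

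## 2 DISTRIBUTED REGRESSION WITH SCALAR MESSAGES

Worker $s\in\{1,\dots,m\}$ observes $n$ rows of $Y_s=X_sB^\star+E_s$. All predictor and error rows are independent, with distributions $N(0,\Sigma)$ and $N(0,\Omega)$. Here $\Sigma\succ0$, $\Omega\succeq0$ may be singular, and $B^\star\in\mathbb R^{p\times q}$ has known rank $r\ge1$. Write
$$z_s=(\widehat\Sigma_s,\widehat Z_s)=(X_s^\top X_s/n,\;X_s^\top Y_s/n),\qquad G_s(B)=\widehat\Sigma_sB-\widehat Z_s,\qquad h=n^{-1/2}.$$
Let $M$, $\widehat Z$, and $G$ be the averages of $\widehat\Sigma_s$, $\widehat Z_s$, and $G_s$. The target $\widehat B$ is the pooled least-squares fit of rank at most $r$. It is the limit of the Stage II iterates of Anonymous (2026) under the conditions of Theorem 9 there. A worker's *local fit* is the same estimator on its own data.

Worker 1 is the master, and link $s\ge2$ joins it to worker $s$. A *protocol* is a fixed finite list of transmissions, each carrying one real number in one direction on one link. That number is a function of the sender's $z_s$, the numbers it has received, $n$, and a shared finite-dimensional random seed independent of the data. The master's output $\widetilde B$ is a function of the same kind. The cost $S$ is the number of transmissions.

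All these functions must be definable in an o-minimal expansion of the real field (van den Dries, 1998), with $n$ treated as a real argument. This permits any fixed finite composition of arithmetic, comparisons, singular value decompositions, thresholding, exponentials, and logarithms. Continuity is not required. Some restriction is necessary, since interleaving digits packs all the data into one number.

A protocol has *order $k$* if
$$\|\widetilde B-\widehat B\|_F=O_P(h^{k+1})\qquad(n\to\infty)$$
at every parameter value, with $m,p,q,r$ fixed. Let $S_{\rm un}$ be the least cost of order $k$. Let $S_{\rm kn}\le S_{\rm un}$ be the least cost when $\Sigma$ is fixed and known.

## 3 LOW-RANK EXCHANGE PROTOCOLS

A rank-$r$ matrix can be sent as two factors, using $r(p+q)$ scalars. We call this amount a *packet*. Let $\mathcal P_r$ denote truncation to rank $r$. For a rank-$r$ matrix $B$ with orthonormal singular bases $U,V$, the projection onto the tangent space of the rank-$r$ matrices is
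$$\Pi_B(W)=W-(I-UU^\top)W(I-VV^\top).$$

### 3.1 Unknown covariance

Each remote worker uploads its local fit. The master averages all $m$ fits and applies $\mathcal P_r$. It then repeats the following round $k-1$ times.

The master sends its estimate $B$, and each worker returns $G_s(B)V$ and $U^\top G_s(B)$. These determine $\Pi_BG(B)$. The master solves $\Pi_B\{\widehat\Sigma_1\Xi+G(B)\}=0$ for $\Xi=\Pi_B\Xi$, and replaces $B$ by $\mathcal P_r(B+\Xi)$.

**Proposition 1.** *This protocol has order $k$ and uses $(2k-1)(m-1)$ packets.*

Proposition 1 combines the local-Hessian correction of Jordan et al. (2019) with standard tangent-space steps (Vandereycken, 2013). It is the benchmark for our lower bounds.

### 3.2 Known covariance

Whiten the predictors, so that $\Sigma=I$, and put $T_s(B)=B-G_s(B)$. We use two local operations.

* *Compression at $B$* replaces $W$ by $WV(U^\top WV)^{-1}U^\top W$, the generalized Nyström approximation (see Nakatsukasa, 2020). The *report* of worker $s$ at $B$ is the compression of $T_s(B)$.
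* $\operatorname{Solve}_s(W)$ starts at the local fit of worker $s$ and applies $B\mapsto\mathcal P_r[\{T_s(B)+(m-1)W\}/m]$ a total of $k$ times.

**Algorithm 1** (rotating pivot, $m\ge3$). Let $B_0$ be the master's local fit. Let the pivots $\pi_1,\pi_2,\dots$ alternate between workers 2 and 3. For $j=1,\dots,k$:

1. If $j=1$, each remote worker except $\pi_1$ reports at its local fit. If $j\ge2$, each remote worker except $\pi_{j-1}$ and $\pi_j$ receives $B_{j-1}$ and reports at it.
2. The master averages $T_1(B_{j-1})$ and the latest reports of the remote workers other than $\pi_j$. It compresses the average at $B_{j-1}$ and sends the result $W$ to $\pi_j$. The pivot reports at $\operatorname{Solve}_{\pi_j}(W)$.
3. The master obtains $B_j$ by applying $\operatorname{Solve}_1$ to the average of the latest remote reports.

The output is $B_k$. For $m=2$, the workers instead alternate $k$ reports, the last going to the master, which outputs $\operatorname{Solve}_1$ of it. The first report is made at a local fit, and each later one at $\operatorname{Solve}_s$ of the report just received. This alternation is in the spirit of Peaceman & Rachford (1955).

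**Proposition 2.** *With known $\Sigma$, these protocols have order $k$. They use $(2k-1)(m-2)+2$ packets if $m\ge3$, and $k$ packets if $m=2$.*

The pivot's report is accurate enough to serve in two consecutive stages. One worker can therefore skip each stage after the first.

## 4 THEORETICAL RESULTS

### 4.1 Three or more workers

For a set $\mathcal G$ of links, let $S_{\mathcal G}$ count the scalars that they carry.

**Theorem 1.** *Let $m\ge3$ and $k\ge2$. Every protocol of order $k$, even with known $\Sigma$, satisfies*
$$S_{\mathcal G}\ \ge\ \{(2k-1)(g-1)+2\}\,r\,\big(p-\sqrt{2S_{\mathcal G}}\big)$$
*for every set $\mathcal G$ of $g\ge2$ links.*

With $g=m-1$, the coefficient is the packet count of Algorithm 1. The proof bounds uploads and downloads separately. It also shows that mixing the $r$ response directions within a message does not remove the factor $r$.

### 4.2 Two workers and the cost of adaptation

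**Theorem 2.** *Let $m=2$ and $k\ge1$. Every protocol of order $k$ with unknown $\Sigma$ satisfies*
$$S\ \ge\ (2k-1)rp-10kr\sqrt{2S}.$$

By Proposition 2, this conclusion fails for known $\Sigma$ when $k\ge2$ and $p$ is large. The proof shows that the transcript must locate two matrices, the fit and a local gradient at the fit. Each scalar improves their joint precision by at most one power of $h$ in one direction.

### 4.3 Comparison with sufficient statistics

The following limits concern the integers $S_{\rm kn}$ and $S_{\rm un}$, so the limit in $n$ is taken first.

**Corollary 1.** *Let $k\ge2$.*

*(a) Suppose $(kr+q)/p\to0$. Then, uniformly in $m\ge3$,*
$$S_{\rm kn}=(1+o(1))\,\{(2k-1)(m-2)+2\}\,rp.$$
*If $m=2$ or $m\to\infty$, then*
$$S_{\rm un}=(1+o(1))\,(2k-1)(m-1)\,rp.$$

*(b) For all $m\ge2$ and $q\le p$, $S_{\rm un}$ lies between two absolute constant multiples of $m\min(krp,p^2)$.*

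Thus, with unknown covariance in the regimes of part (a), the charge of $2pq$ per worker and round can be lowered to $2pr$ per order of accuracy, and no further.

## 5 DISCUSSION

When predictors greatly outnumber responses, low rank accounts for essentially all of the possible saving over preconditioned gradient exchange with many workers. Arbitrary nonlinear messages and unlimited interaction save at most about one worker's share.

For unknown covariance and fixed $m\ge3$, our upper and lower leading constants differ by $2k-3$ packets in total, and we do not close this gap. We also do not determine the constant when $q$ or $kr$ is comparable to $p$. The hard instances have $q-r$ responses equal to zero, and Theorem 2 uses equal sample sizes.

The criterion is agreement with the pooled fit as $n$ grows. It is finer than first-order statistical efficiency, for which order one suffices at fixed $m$. The results do not address bit counts or fixed samples with $n<p$.

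## S1 PROOFS

In Sections S1.1–S1.4, implied constants may depend on the dimensions, the parameters, and the protocol, but not on $n$. For positive-semidefinite matrices, $\lesssim$ refers to the Loewner order.

### S1.1 Proofs of Propositions 1 and 2

Work on the event that every $z_s$ is within $Ch$ of $(\Sigma,\Sigma B^\star)$. Its probability is arbitrarily close to one for large $C$. The protocols become semialgebraic after fixing tie-breaking rules and default values for singular inverses.

The rank-$r$ fit is smooth near $(\Sigma,\Sigma B^\star)$, and $\mathcal P_r$ and $B\mapsto\Pi_B$ are smooth near $B^\star$. Hence the local fits equal $\widehat B+O(h)$, and $G_s(\widehat B)=O(h)$. Optimality gives $\Pi_{\widehat B}G(\widehat B)=0$.

*Proof of Proposition 1.* Expand the local fits around the pooled statistics. The linear terms cancel in the average, so the initial error is $O(h^2)$.

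Suppose that $\epsilon=\|B-\widehat B\|_F=O(h)$. Then $\widehat B-B=\Xi_0+O(\epsilon^2)$ with $\Xi_0=\Pi_B\Xi_0$, and $\Pi_BG(\widehat B)=O(h\epsilon)$. Since $G(B)=G(\widehat B)+M(B-\widehat B)$ and $M-\widehat\Sigma_1=O(h)$,
$$\Pi_B\widehat\Sigma_1(\Xi-\Xi_0)=O(h\epsilon).$$
Positive definiteness gives $B+\Xi=\widehat B+O(h\epsilon)$, and truncation at most doubles this error. Each round gains a factor $h$ and uses two packets per link. ∎

*Proof of Proposition 2.* We track only the tangential error of a report.

**Step 1: Levels.** Say that $W$ has *level $j$* for a set of workers if $W=\widehat B+O(h)$ and $\Pi_{\widehat B}(W-\overline T)=O(h^{j+1})$, where $\overline T$ averages $T_s(\widehat B)$ over that set.

Let $B=\widehat B+O(h^j)$ have rank $r$, with $j\ge1$. The map $T_s$ is $O(h)$-Lipschitz, so $T_s(B)$ has level $j$ for worker $s$. Compression at $B$ subtracts a Schur complement of size $O(h)$ that lies in $\ker\Pi_B$. Its image under $\Pi_{\widehat B}$ is $O(h^{j+1})$, so compression preserves level $j$.

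**Step 2: Solving.** If $N\in\ker\Pi_{\widehat B}$ is small, then $\mathcal P_r(\widehat B+N)=\widehat B$. Suppose that $W$ has level $j\le k$ for the workers other than $s$. One iteration of $\operatorname{Solve}_s$ then changes an error $\epsilon$ into $O(h\epsilon+h^{j+1})$. Its output has error $O(h^{j+1})$.

**Step 3: The schedule.** Inductively, $B_{j-1}$ has error $O(h^j)$ and, if $j\ge2$, the report of $\pi_{j-1}$ has level $j$. The matrix sent to $\pi_j$ thus has level $j$, and the reply has level $j+1$. Hence $B_j$ has error $O(h^{j+1})$. The first stage uses $m$ packets, and each later stage uses $2(m-2)$. For $m=2$, Steps 1 and 2 show that the $j$th report has level $j$. ∎

### S1.2 Regular points, product structure, and low-rank corrections

For both lower bounds, let the last $q-r$ responses vanish and give the others identity error covariance. We may then take $q=r$, and the target is
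$$\theta(z)=M^{-1}\widehat Z\in\mathbb R^{p\times r}.$$
Write $\mu=(\Sigma,\Sigma B^\star)$ and $e=\widetilde B-\theta$. We use rescaled coordinates $\zeta$:

* **Case A** (Theorem 1): $\mu$ is fixed and $z_s=\mu+h\zeta_s$.
* **Case B** (Theorem 2): $z_1=\zeta_1+h\zeta_2$ and $z_2=\zeta_1-h\zeta_2$.

**Lemma 1.** *Fix a protocol of order $k$ and finitely many uniformly bounded definable functions of $\zeta$, $n$, and the seed. For every large $n$, there are a seed and a point $\zeta^\circ$ with the following properties.*

1. *The point lies in a fixed box, and $M$, $M^{-1}$, and $\theta$ are $O(1)$ there.*
2. *Near the point, the messages, the output, and the given functions are $C^3$, and the differential of every subset of the messages has constant rank.*
3. *At the point, the $\zeta$-derivatives up to order three of $e/h^{k+1}$ and of the given functions are $O(1)$.*

We apply Lemma 1 to orthogonal projections onto kernels of differentials. These are bounded and definable, however ill-conditioned the messages may be.

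*Proof.* We find a set of fixed volume on which the protocol is accurate, and remove the points with large derivatives.

**Step 1: The accurate set.** The statistic $z_s$ consists of blocks of a nonsingular Wishart matrix. In fixed dimension, a centered and scaled Wishart matrix converges in total variation to a Gaussian symmetric matrix (see Bubeck et al., 2016). Thus $\eta_s=(z_s-\mu)/h$ converges in total variation to a nondegenerate Gaussian vector.

In Case A, choose $C$ so that $\|e\|_F\le Ch^{k+1}$ has probability at least $1/2$ for large $n$. For each $n$, fix a seed that retains this probability. The set $\mathcal A_n$ of points $\zeta$ satisfying the inequality then has volume at least some $c>0$ in a fixed box.

In Case B, draw $\mu$ uniformly from a small cube in the open set of admissible values. Reverse Fatou and dominated convergence give one constant $C$ for the mixture, and we fix seeds as before. The law of $(\mu,\eta_1,\eta_2)$ converges in total variation to a law with bounded density. The accurate triples therefore have volume bounded below in a fixed box.

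With $\bar\eta=(\eta_1+\eta_2)/2$, we have $\zeta_1=\mu+h\bar\eta$ and $\zeta_2=(\eta_1-\eta_2)/2$. The map to $(\zeta_1,\zeta_2,\bar\eta)$ has a Jacobian independent of $h$. Fubini's theorem gives the same conclusion for $\mathcal A_n$, with $\zeta_1$ in a slightly enlarged cube.

**Step 2: Derivative bounds.** We use three standard facts (van den Dries, 1998, Chapters 3 and 7). Definable sets have null boundaries. Definable functions are $C^3$ outside a closed null set. In a definable family, the restrictions to coordinate lines have a uniformly bounded number of monotone pieces.

For a uniformly bounded family $f$, the last fact gives $\int|\partial_if|=O(1)$ on the box. By Markov's inequality, $|\partial_if|$ is bounded by a constant outside a set of arbitrarily small fixed volume. Repeat the argument for $\partial_if$, set to zero where it exceeds that constant, and then for the second derivatives.

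Apply this to the given functions and to $\mathbf 1_{\mathcal A_n}e/h^{k+1}$, discarding total volume less than $c$. The sets on which the ranks take given values are definable, so the ranks are locally constant almost everywhere. Almost every remaining point of $\mathcal A_n$ has the stated properties. ∎

Consider the scalars that use link $s$ among the first $\tau$ transmissions. Let $\mathcal T^s_\tau$ be the kernel of their differential.

**Lemma 2.** *Near the point of Lemma 1, $\mathcal T^s_\tau=\mathcal U^s_\tau\oplus\mathcal V^s_\tau$, where $\mathcal V^s_\tau$ moves only $z_s$ and $\mathcal U^s_\tau$ moves only the other statistics. Moreover:*

1. *A transmission on link $s$ reduces the sender's factor by at most one dimension and leaves the other factor unchanged.*
2. *Every vector in one factor is the velocity of a curve along which the other factor is constant.*
3. *For distinct links, $\mathcal V^{s'}_\tau\subseteq\mathcal U^s_\tau$. The output has zero derivative along $\mathcal V^s_S$.*

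*Proof.* Write $y=z_s$, and let $x$ collect the other statistics. If $(x,y)$ and $(x',y')$ give the same scalars on link $s$ up to time $\tau$, so does $(x,y')$, by induction on the transmissions. Each level set is therefore a product.

By the constant rank theorem, every kernel vector is the velocity of a curve in the level set. Freezing either component gives another such curve. This proves the splitting. It also proves part 2, because moving one component leaves the admissible set for the other unchanged.

The next scalar on the link is determined by the sender's side and the earlier scalars, which proves part 1. Changing only $z_{s'}$ while preserving the scalars on link $s'$ changes nothing that any other worker sees. This proves part 3. ∎

**Lemma 3** (Barvinok, 1995; Pataki, 1998). *Given $S$ linear functionals on symmetric matrices and $A\succeq0$, there is $R\succeq0$ such that all the functionals vanish at $A-R$, $\operatorname{tr}R\le\operatorname{tr}A$, and $\operatorname{rank}R\le\sqrt{2S}$.*

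*Proof.* Among the positive-semidefinite matrices with the same functional values as $A$, take an extreme point $R$ of the compact set of trace minimizers. It is also extreme in the feasible set. If its rank $j$ satisfied $j(j+1)/2>S$, the functionals would all vanish at some nonzero symmetric matrix supported on the range of $R$. Adding small multiples of either sign would contradict extremality. ∎

### S1.3 Proof of Theorem 1

The following lemma counts the rank-one steps needed to shrink several quadratic forms that must stay comparable.

**Lemma 4.** *Fix integers $d,g,\ell\ge1$ and $t\ge0$. Suppose that, for arbitrarily small $h$, positive-semidefinite $d\times d$ matrices $A^1,\dots,A^g$ evolve through $t$ steps as follows. Initially $I\lesssim A^i\lesssim I$. Each step subtracts a positive-semidefinite matrix of rank at most one from one of them. At all times $A^i\lesssim h^{-2}A^j$ for all $i,j$, and finally $A^i\lesssim h^{2\ell}I$. Then*
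$$t\ge\{(g-1)\ell+1\}d.$$

*Proof.* Put $\bar A^i=A^i+h^{2\ell}I$ and $\bar A^0=h^{2\ell-2}I$, and define
$$\Psi=\log\det\sum_{i=0}^g\bar A^i-\sum_{i=1}^g\log\det\bar A^i .$$
Initially $\Psi=O(1)$. Finally $\Psi\ge2d(g\ell-\ell+1)\log(1/h)-O(1)$.

During a step on $A^i$, the matrix $N=\sum_{j\ne i}\bar A^j$, which includes $j=0$, is fixed. Both before and after the step, $N\lesssim h^{-2}\bar A^i$. The change in $\Psi$ equals the change in the log-determinant of
$$I+N^{1/2}(\bar A^i)^{-1}N^{1/2}.$$
This matrix increases by a term of rank at most one, and its spectrum stays in $[1,Ch^{-2}]$. Its determinant therefore grows by a factor at most $Ch^{-2}$. Sum over the steps, divide by $2\log(1/h)$, and let $h\to0$. ∎

*Proof of Theorem 1.* We show that the uncertainties on the two sides of each link stay within a factor $h$ of each other, and then apply Lemma 4 twice.

**Step 1: Seminorms.** Use Case A, and measure tangent vectors in the $z$ coordinates. For $u=(\Delta_j,\delta_j)_{j\le m}$, let
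$$Lu=\frac1m\sum_j(\delta_j-\Delta_j\theta),\qquad\text{so that}\qquad d\theta(u)=M^{-1}Lu .$$
Apply Lemma 1 to the orthogonal projections onto all the spaces $\mathcal U^s_\tau\cap\ker L$ and $\mathcal V^s_\tau\cap\ker L$. At the resulting point, their $z$-derivatives are $O(1/h)$, and $de=O(h^k)$. For $w\in\mathbb R^{p\times r}$, define
$$\alpha^s_\tau(w)=\max_{u\in\mathcal U^s_\tau,\ \|u\|\le1}\langle w,Lu\rangle,\qquad \beta^s_\tau(w)=\max_{v\in\mathcal V^s_\tau,\ \|v\|\le1}\langle w,Lv\rangle .$$
Both are comparable to $\|w\|_F$ at $\tau=0$. Lemma 2(3) gives
$$\beta^{s'}_\tau\le\alpha^s_\tau\quad(s'\ne s),\qquad \beta^s_S(w)\lesssim h^k\|w\|_F. \tag{1}$$

**Step 2: A hidden rescaling.** For symmetric $\Delta$, let $b_s(\Delta)$ be the vector with component $(\Delta,\Delta\theta)$ at worker $s$ and zero elsewhere. It lies in $\ker L$. Requiring $b_s(\Delta)\in\mathcal V^s_S$ for all $s\in\mathcal G$ imposes at most $S_{\mathcal G}$ linear conditions on $\Delta$. By Lemma 3, they hold for
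$$\Delta=M-R,\qquad R=O(1),\qquad\operatorname{rank}R\le\sqrt{2S_{\mathcal G}}.$$
Since $g\ge2$, each $\mathcal U^s_\tau$ with $s\in\mathcal G$ also contains such a vector, namely $b_{s'}(\Delta)$ for another $s'\in\mathcal G$.

We may assume that $p>\sqrt{2S_{\mathcal G}}$. Choose a subspace $\mathcal W\subseteq\{w:Rw=0\}$ of dimension $d=r\lceil p-\sqrt{2S_{\mathcal G}}\rceil$. On it, $M^{-1}\Delta w=w$.

**Step 3: Comparing the two sides.** Fix $s\in\mathcal G$, a time $\tau$, and a unit vector $v\in\mathcal V^s_\tau$. Follow the curve of Lemma 2(2) with velocity $v$. At each of its points, project the fixed vector $b_{s'}(\Delta)$ onto $\mathcal U^s_\tau\cap\ker L$, and call the result $b$.

The space $\mathcal U^s_\tau$ is constant along the curve. Hence the initial derivative $b'$ belongs to $\mathcal U^s_\tau$, and $\|b'\|\lesssim1/h$ by Step 1. Differentiating $Lb=0$ gives
$$Lb'=\frac1m\,\Delta\,d\theta(v)=\frac1m\,\Delta M^{-1}Lv .$$
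For $w\in\mathcal W$, it follows that $\langle w,Lv\rangle=m\langle w,Lb'\rangle\lesssim\alpha^s_\tau(w)/h$. The same argument applies with the two sides exchanged and $b_s(\Delta)$ as the fixed vector. Thus
$$\beta^s_\tau\lesssim\alpha^s_\tau/h,\qquad\alpha^s_\tau\lesssim\beta^s_\tau/h\qquad\text{on }\mathcal W. \tag{2}$$

**Step 4: Counting.** For distinct $s,s'\in\mathcal G$, (1) and (2) give, on $\mathcal W$,
$$\beta^{s'}_\tau\le\alpha^s_\tau\lesssim\beta^s_\tau/h,\qquad \alpha^{s'}_\tau\lesssim\beta^{s'}_\tau/h\le\alpha^s_\tau/h,\qquad \alpha^s_S(w)\lesssim h^{k-1}\|w\|_F .$$
The squared seminorms are quadratic forms. By Lemma 2(1), an upload on link $s$ changes only $(\beta^s)^2$, and a download changes only $(\alpha^s)^2$. Each change subtracts a positive-semidefinite form of rank at most one.

Lemma 4 with $\ell=k$ gives at least $\{(g-1)k+1\}d$ uploads on $\mathcal G$. With $\ell=k-1$, it gives at least $\{(g-1)(k-1)+1\}d$ downloads. Their sum is the stated bound. ∎

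### S1.4 Proof of Theorem 2

Here the data of both workers can move together on a scale of order one. We differentiate twice along such a motion to show that each scalar gains at most one power of $h$.

**Step 1: The fit and the local gradient.** Use Case B, and measure tangent vectors in the $\zeta$ coordinates. Write $\widehat\Sigma_1=M+D$ and $\widehat\Sigma_2=M-D$. Then $M$ and $D/h$ are the Gram components of $\zeta_1$ and $\zeta_2$.

Let $O_\tau$ be the orthogonal projection onto $\mathcal T_\tau=\mathcal T^2_\tau$. Let $O_*$ be the orthogonal projection onto
$$\mathcal K=\mathcal T_S\cap\ker d\big(\theta,G_1(\theta)\big).$$
Apply Lemma 1 to these projections. Let $D^\circ$ be the value of $D$ at $\zeta^\circ$, and define
$$\Gamma=D-D^\circ,\qquad \Phi=\begin{pmatrix}\theta\\ G_1(\theta)-D^\circ\theta\end{pmatrix}\in\mathbb R^{2p\times r},\qquad J=d\Phi,\qquad J_\tau=JO_\tau .$$
Then $\mathcal K=\mathcal T_S\cap\ker J$. If a tangent vector changes $z_s$ by $(\Delta_s,\delta_s)$, put $l_s=\delta_s-\Delta_s\theta$. Its image under $J$ has components
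$$\dot\theta=\tfrac12M^{-1}(l_1+l_2)\qquad\text{and}\qquad\tfrac12(l_2-l_1)+\Gamma\dot\theta. \tag{3}$$

Let $\Lambda_s$ keep the change of $z_s$ and delete that of the other worker. In the $\zeta$ coordinates, this is a constant linear map of norm $O(1/h)$. Reversing the sign of $l_1$ in (3) gives $J(\Lambda_2-\Lambda_1)=FJ$, where
$$F=\begin{pmatrix}-M^{-1}\Gamma&M^{-1}\\ M-\Gamma M^{-1}\Gamma&\Gamma M^{-1}\end{pmatrix}$$
acts by left multiplication. Hence $J\Lambda_s=P_sJ$, with $P_1=(I-F)/2$ and $P_2=(I+F)/2$.

**Step 2: One transmission.** If worker $s$ receives transmission $\tau$, Lemma 2 gives $\Lambda_s\mathcal T_{\tau-1}\subseteq\mathcal T_\tau$. Near $\zeta^\circ$, therefore,
$$P_sJ_{\tau-1}=J_\tau W, \tag{4}$$
with $W=\Lambda_sO_{\tau-1}$. At $\zeta^\circ$, the map $W$ and its first two derivatives are $O(1/h)$.

The accuracy requirement has the same form. Along $\Lambda_2\mathcal T_S$, both $z_1$ and the output have zero derivative, so $d\theta=-de$. Thus (4) holds for $\tau=S+1$ and $s=2$, with
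$$J_{S+1}=h^{k+1}I,\qquad W=-\begin{pmatrix}I\\ \widehat\Sigma_1-D^\circ\end{pmatrix}d(e/h^{k+1})\,\Lambda_2O_S .$$
Lemma 1 gives the same bounds for this $W$.

**Step 3: Differentiating within the fibers.** Let $\xi=O_*\xi_0$ for a constant vector $\xi_0=O(1)$. For $\tau\le S$ and a constant vector $u$, let $C_\tau u=[\xi,O_\tau u]$ be the Lie bracket. Both fields annihilate the first $\tau$ messages, so their bracket lies in $\mathcal T_\tau$. Since $\xi$ also annihilates $\Phi$,
$$\partial_\xi J_\tau=J_\tau C_\tau .$$
At $\zeta^\circ$, the map $C_\tau$ and its first derivative are $O(1)$. Put $C_{S+1}=0$. Differentiating (4) gives
$$(\partial_\xi P_s)J_{\tau-1}=J_\tau\,(C_\tau W+\partial_\xi W-WC_{\tau-1}).$$
This identity again has the form (4), and we may differentiate it once more.

For two such fields $\xi$ and $\chi$, define at $\zeta^\circ$
$$K=F-\partial_\xi F-\partial_\xi^2F+\partial_\chi F .$$
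The same linear combination of (4) and its derivatives gives
$$(I\pm K)J_{\tau-1}=J_\tau W_\tau,\qquad\|W_\tau\|\lesssim1/h,\qquad 1\le\tau\le S+1, \tag{5}$$
where the sign depends on $s$.

**Step 4: Making $K$ low rank.** Put $\rho=\sqrt{2S}$. By (3), the $\zeta$-vector
$$b(\Delta,\widetilde\Delta)=\big((\Delta,\Delta\theta),(\widetilde\Delta,\widetilde\Delta\theta)\big)$$
lies in $\ker J$. It lies in $\mathcal K$ when $S$ linear conditions hold. By Lemma 3, we can take $\xi_0=b(M-R,0)\in\mathcal K$, with $R=O(1)$ of rank at most $\rho$.

At $\zeta^\circ$, the symmetric matrices $A_1=\partial_\xi^2M$ and $A_2=\partial_\xi^2D/h$ are components of $\partial_\xi\xi$, and so are $O(1)$. Apply Lemma 3 to their positive and negative parts. This gives bounded $R_1,R_2$, each of rank at most $2\rho$, such that $b(A_1-R_1,0)$ and $b(0,A_2-R_2)$ lie in $\mathcal K$. Let $\chi_0$ be their sum, and let $\chi=O_*\chi_0$.

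At $\Gamma=0$, the derivatives of $F$ as a function of $(M,\Gamma)$ satisfy
$$dF(\Delta,\Delta')=\begin{pmatrix}-M^{-1}\Delta'&-M^{-1}\Delta M^{-1}\\ \Delta&\Delta'M^{-1}\end{pmatrix},\qquad d^2F\big((\Delta,0),(\Delta,0)\big)=\begin{pmatrix}0&2(M^{-1}\Delta)^2M^{-1}\\0&0\end{pmatrix}.$$
By the chain rule, $\partial_\xi^2F$ is the second expression with $\Delta=M-R$, plus $dF(A_1,hA_2)$. Writing $Q=M^{-1}R$, we obtain
$$K=\begin{pmatrix}0&(3Q-2Q^2)M^{-1}\\ R&0\end{pmatrix}-dF(R_1,hR_2).$$
The first matrix has rank at most $2\rho$. The second has four blocks, each of rank at most $2\rho$. Hence $\operatorname{rank}K\le10\rho$.

**Step 5: Counting.** The theorem is trivial if $10\rho\ge2p$. Otherwise, choose a subspace $\mathcal W\subseteq\{w\in\mathbb R^{2p\times r}:K^\top w=0\}$ of dimension $d=r\lceil2p-10\rho\rceil$. Let $H_\tau$ be the form $\|J_\tau^\top w\|^2$ on $\mathcal W$. Equation (5) gives
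$$H_{\tau-1}\lesssim h^{-2}H_\tau\quad(1\le\tau\le S),\qquad H_S\lesssim h^{2k}I .$$
Each difference $H_{\tau-1}-H_\tau$ with $\tau\le S$ is positive semidefinite of rank at most one. Therefore
$$h^{2S}\det H_0\ \lesssim\ \det H_S\ \lesssim\ h^{2kd}.$$

Varying only the cross-product components in (3) shows that $JJ^\top\gtrsim\operatorname{diag}(I_{pr},h^2I_{pr})$ at $\zeta^\circ$. Eigenvalue interlacing gives $\det H_0\gtrsim h^{2pr}$. Letting $h\to0$ yields $S+pr\ge kd\ge kr(2p-10\rho)$. ∎

### S1.5 Proof of Corollary 1

The upper bounds follow from Propositions 1 and 2 and from uploading the sufficient statistics.

**Step 1: Leading constants.** Let $c_g=(2k-1)(g-1)+2\le2kg$. Either $S_{\mathcal G}\ge c_grp$, or we may substitute $c_grp$ under the square root in Theorem 1. In both cases,
$$S_{\mathcal G}\ge c_g\,rp\,\big(1-2\sqrt{gkr/p}\big).$$
For $m\ge3$, take $g=\min\{m-1,\lceil(p/kr)^{1/3}\rceil\}$, so that the last factor tends to one.

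If $g=m-1$, this is the required bound. Otherwise $g$ is large, and averaging over all sets of $g$ links gives
$$S\ge(1-o(1))\frac{m-1}{g}\,c_g\,rp\ge(1-o(1))(2k-1)(m-1)rp,$$
which suffices because $(2k-1)(m-1)\ge c_{m-1}$.

The claim for $m\to\infty$ follows from $S_{\rm un}\ge S_{\rm kn}$. For $m=2$ and $S\le2krp$, the subtracted term in Theorem 2 is at most $20kr\sqrt{krp}=o(krp)$.

**Step 2: All orders.** For $m\ge3$, Theorem 1 shows that every pair of links carries at least $\min(p^2/8,\,krp)$ scalars. Averaging over pairs gives part (b). For $m=2$, either $S\ge p^2/800$, or $10\sqrt{2S}\le p/2$ and Theorem 2 gives $S\ge krp/2$. ∎
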